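# The Exact Worst-Case Delay of Infeasibility Detection for Lipschitz Convex Functions in High Dimension

Claude

*Autonomous unpublished manuscript*

*Abstract*—**An adaptive level set method must recognize when its trial level lies below the optimal value. We determine how soon this can be done. Let an $L$-Lipschitz convex objective exceed the level by at least $L\varphi(\|x-y\|)$ at every point $x$, where the profile $\varphi$ is positive, nondecreasing, and convex, with Lipschitz constant less than 1. A scalar recursion gives the exact worst-case number $n^*$ of subgradient evaluations that a deterministic method needs to establish that the level set misses the ball $B(y,\gamma)$, provided the dimension is at least $2n^*$. An extrapolated Haugazeau method that uses $\varphi$ attains this number. In sufficiently high dimension, randomization, a fixed number of parallel evaluations, and complete local information together save at most one round. For profiles of slope at most $1/2$, the method without extrapolation needs neither $L$ nor $\varphi$, accepts a convex constraint, and loses $O\big(\sqrt{n^*}+\ln(\varphi(\gamma)/\varphi(0))\big)$ iterations. In high dimension, no deterministic method that ignores the profile avoids the square root term. The detection rule of Combettes and Luo is optimal for constant profiles and can be exponentially slower than optimal for others.**

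*Keywords*—**Haugazeau's method, infeasibility detection, level set method, lower bound, nondifferentiable optimization, oracle complexity.**

## I. Introduction

Total variation restoration and minimax set theoretic recovery are two instances of the program

$$\text{Find } x^*\in S \text{ such that } J(x^*)=\alpha^*=\inf J(S), \tag{1}$$

in which $S\subset\mathbb R^N$ is closed and convex, $J\colon\mathbb R^N\to\mathbb R$ is convex, and $N$ is large. Polyak's method [19] solves (1) when $\alpha^*$ is known. Adaptive level set methods [5], [11], [12], [13] work instead with a trial level $\alpha$, which they correct once they discover that $\alpha<\alpha^*$.

In the method of Combettes and Luo [5], both this correction and the stopping rule depend on infeasibility detection. The detection uses a reference point $y\in S$ and a bound $\gamma$ on the distance from $y$ to the solution set. Given such a bound, $\alpha<\alpha^*$ is equivalent to

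$$S\cap\operatorname{lev}_{\le\alpha}J\cap B(y,\gamma)=\varnothing. \tag{2}$$

Combettes and Luo seek to establish (2) as early as possible, and they obtain a test that improves on those of [11] and [12]. We ask how early any method can establish it, with no restriction on its memory or on the points it evaluates.

The answer depends on the gap $\alpha^*-\alpha$ and on the growth of $J$ around $y$. For an $L$-Lipschitz objective, we describe both by the inequality

$$J(x)-\alpha\ge L\,\varphi(\|x-y\|), \tag{3}$$

where $\varphi$ is positive, nondecreasing, and convex, with Lipschitz constant less than 1. Our results are the following.

- Suppose that (3) holds on $\mathbb R^N$. Set $r_1=\varphi(0)$ and $r_{n+1}^2=r_n^2+\max_{t\ge0}\big(\varphi(t)^2-(t-r_n)^2\big)$, and let $n^*$ be the first index with $r_n>\gamma$. If $N\ge2n^*$, the best deterministic method needs exactly $n^*$ evaluations in the worst case (Theorem 3).
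- If $N$ is sufficiently large, $n^*-1$ rounds remain necessary for randomized methods that may err with probability $1/3$, evaluate any fixed number of points per round, and see all local information at these points (Theorem 4).
- If the slope of $\varphi$ is at most $1/2$, a method that knows neither $L$ nor $\varphi$ needs $n^*+O\big(\sqrt{n^*}+\ln(\varphi(\gamma)/\varphi(0))\big)$ iterations, even if (3) holds only on $S$ (Theorem 5).
- In high dimension, every deterministic method exceeds $n^*$ by an amount of order $\sqrt{n^*}$ on some profile (Theorem 6).

The closest earlier results concern the search for a minimizer. The order of its complexity for Lipschitz functions is classical [17], and the exact value is due to Drori and Teboulle [7]. Our constant profile corresponds to that setting. Wang [20] showed that Polyak's method is minimax optimal under general convex error bounds. Polyak's step does not involve the error bound, so in that problem a single method is optimal for all the classes. Theorem 6 shows that detection behaves differently.

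Computable certificates of accuracy are studied in [8], [16], and verifiable criteria are used to adapt to unknown growth in [10], [14], [22]. Infeasibility detection for nonexpansive fixed point iterations, which is a different oracle model, is treated in [18]. To our knowledge, an exact count for (2) under a growth condition has not been published.

Section II defines the model and recalls the rule of [5]. Section III contains the detection algorithm, the four theorems, and a comparison with existing methods. Sections IV and V apply the results to total variation denoising and to minimax set theoretic recovery. The proofs are collected in Appendix A.

## II. Mathematical foundation

### A. Basic facts

We write $\operatorname{lev}_{\le\alpha}J=\{x\mid J(x)\le\alpha\}$ and $t^+=\max\{t,0\}$. The closed ball of center $y$ and radius $\gamma$ is $B(y,\gamma)$. The projector $P_C$ onto a nonempty closed convex set $C$ is continuous and satisfies

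$$(\forall z\in C)\quad\langle z-P_C(x)\mid x-P_C(x)\rangle\le0. \tag{4}$$

If $J$ is convex and 1-Lipschitz and $g\in\partial J(x)$, then $\|g\|\le1$. Hence

$$J(x)+\langle z-x\mid g\rangle\le0\quad\Rightarrow\quad\|z-x\|\ge J(x). \tag{5}$$

### B. Standing assumptions

Replacing $J$ by $(J(y+\cdot)-\alpha)/L$ and $S$ by $S-y$, we assume, unless otherwise stated, that

$$y=0\in S,\qquad\alpha=0,\qquad L=1.$$

The radius $\gamma>0$ is fixed. A *profile* is a nondecreasing convex function $\varphi\colon[0,+\infty[\,\to\,]0,+\infty[$ that is $\kappa$-Lipschitz for some $\kappa<1$. Its right derivative is denoted by $\varphi'$. Among the 1-Lipschitz convex functions on $\mathbb R^N$, we distinguish the feasible and the infeasible classes

$$\mathcal F_\gamma=\{J\mid\min J(B(0,\gamma))\le0\},\qquad\mathcal I_\varphi=\{J\mid J\ge\varphi(\|\cdot\|)\text{ on }\mathbb R^N\}.$$

A *call* at $x\in\mathbb R^N$ returns $J(x)$ and $g(x)$, where $g$ is an arbitrary selection of $\partial J$. A *detector* is a deterministic procedure that chooses each call from the previous answers and may at some point declare infeasibility. It is *sound* if it never does so for $J\in\mathcal F_\gamma$. Its *delay on $\varphi$* is the supremum, over $J\in\mathcal I_\varphi$ and all selections, of the number of calls it makes before declaring.

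Soundness is required on all of $\mathcal F_\gamma$. Thus a wrong guess of the profile may slow a detector down, but it cannot cause a false declaration. Lower bounds in this model apply to (2) for every known set $S\supset B(0,\gamma)$, because projections onto a known set carry no information about $J$.

### C. The detection radii

For $r\ge0$, define

$$\Delta(r)=\max_{t\ge0}\big(\varphi(t)^2-(t-r)^2\big),\qquad T(r)=\sqrt{r^2+\Delta(r)}. \tag{6}$$

**Lemma 1** *Let $\varphi$ be a profile and $r\ge0$.*

(i) *The maximum in* (6) *is attained, and every maximizer lies in $[r,\,r+2\kappa\varphi(r)/(1-\kappa^2)]$. The function $\Delta$ is continuous and nondecreasing, and $\Delta(r)\ge\varphi(r)^2$.*

(ii) *If $0\le c<1$ and $a+ct\le\varphi(t)$ for all $t\ge0$, then $a+cr\le\sqrt{(1-c^2)\Delta(r)}$.*

We shall use the two sequences

$$r_1=\varphi(0),\quad r_{n+1}=T(r_n),\qquad\text{and}\qquad\bar r_0=0,\quad\bar r_{n+1}=T(\bar r_n),$$

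and the integer

$$n^*=n^*(\varphi,\gamma)=\min\{n\ge1\mid r_n>\gamma\}. \tag{7}$$

Since $T$ is strictly increasing and $0<\varphi(0)\le T(0)$, the sequences interlace:

$$\bar r_n<r_{n+1}\le\bar r_{n+1}. \tag{8}$$

For example, let $\varphi(t)=\sqrt{\delta^2+\kappa^2t^2}$ with $\delta>0$ and $0<\kappa<1$. The maximizer in (6) is $t=r/(1-\kappa^2)$, and $T(r)^2=\delta^2+r^2/(1-\kappa^2)$. Therefore

$$n^*=1+\left\lfloor\ln\Big(1+\frac{\kappa^2\gamma^2}{(1-\kappa^2)\delta^2}\Big)\Big/\ln\frac1{1-\kappa^2}\right\rfloor.$$

### D. The rule of Combettes and Luo

At a fixed level, the method of [5] starts from $x_0=0$ and iterates

$$w_k=x_k-\frac{J(x_k)}{\|g(x_k)\|^2}\,g(x_k),\qquad x_{k+1}=P_S(w_k).$$

It declares infeasibility after $n$ iterations if

$$\sum_{k=0}^{n-1}\big(\|w_k-x_k\|^2+\|x_{k+1}-w_k\|^2\big)>\|x_n\|\,\big(2\gamma-\|x_n\|\big); \tag{9}$$

see [5, Prop. 5(iii)]. We compare this rule with the optimal one in Section III-D.

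## III. Algorithm

### A. Description

The algorithm keeps a point $p_n$ such that $S\cap\operatorname{lev}_{\le0}J$ lies in $\{z\mid\langle z-p_n\mid p_n\rangle\ge0\}$. No feasible point then has norm less than $\|p_n\|$. Each call provides a new cut, and $p_{n+1}$ is the point of least norm that has not been excluded. This is Haugazeau's construction [9]; see also [1], [4]. We modify only the place of the call, which may lie beyond $p_n$ on the ray from the origin.

**Algorithm 2**

Step 0. Set $p_0=v_0=0$ and $n=0$.

Step 1. Set $x_n=P_S(v_n)$. Obtain $J(x_n)$ and $g_n\in\partial J(x_n)$. If $J(x_n)\le0$, stop: the level is feasible.

Step 2. Let $C_n$ be the set of all $z\in\mathbb R^N$ such that
$$\langle z-p_n\mid p_n\rangle\ge0,\quad\langle z-x_n\mid v_n-x_n\rangle\le0,\quad J(x_n)+\langle z-x_n\mid g_n\rangle\le0.$$

Step 3. If $C_n\cap B(0,\gamma)=\varnothing$, declare infeasibility and stop.

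Step 4. Set $p_{n+1}=P_{C_n}(0)$ and $n=n+1$.

Step 5. Choose $t_n\ge0$, set $v_n=t_np_n/\|p_n\|$, and go to Step 1.

We consider two choices at Step 5.

- The *plain rule* takes $t_n=\|p_n\|$.
- The *extrapolated rule* takes for $t_n$ a maximizer in (6) with $r=\|p_n\|$.

Step 5 is well defined, since $0\notin C_0$ and $\|p_{n+1}\|\ge\|p_n\|$. By (4), the subgradient inequality, and induction, $S\cap\operatorname{lev}_{\le0}J\subset C_n$ for every $n$. Every declaration is therefore correct, whatever the values $t_n$.

### B. Main results

The first theorem identifies the least possible delay.

**Theorem 3** *Let $\varphi$ be a profile and let $n^*$ be given by* (7).

(i) *In every dimension, Algorithm 2 with $S=\mathbb R^N$ and the extrapolated rule is a sound detector whose delay on $\varphi$ is at most $n^*$.*

(ii) *If $N\ge2n^*$, every sound detector has delay at least $n^*$ on $\varphi$. This remains true if $\mathcal I_\varphi$ is restricted to functions with $J(0)=\varphi(0)$.*

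Under the restriction in (ii), the reference point is an exact minimizer. Having already solved the problem therefore does not shorten the worst-case delay.

Next we allow much more powerful methods. A *$q$-parallel local procedure* may be randomized and works in rounds. In each round it chooses $q$ points and receives the germ of $J$ at each of them, that is, all information determined by the values of $J$ in arbitrarily small neighborhoods. This includes the whole subdifferential.

**Theorem 4** *Let $\varphi$ be a profile, let $n$ and $q$ be positive integers, and let $\varepsilon>0$.*

(i) *Suppose that $\bar r_n<\gamma$ and that $N$ is sufficiently large in terms of $\varphi,\gamma,n,q,\varepsilon$. Then there is a random pair $(J,\widetilde J)\in\mathcal I_\varphi\times\mathcal F_\gamma$ on which every $q$-parallel local procedure receives identical answers for $n$ rounds, with probability at least $1-\varepsilon$.*

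(ii) *If $\bar r_n>\gamma$ and $q\ge2$, a sound deterministic procedure declares infeasibility within $n$ rounds for every $J\in\mathcal I_\varphi$.*

By (8), $\bar r_{n^*-2}<r_{n^*-1}\le\gamma$ when $n^*\ge2$. Hence, for $N$ large, at least $n^*-1$ rounds are needed to tell $\mathcal I_\varphi$ from $\mathcal F_\gamma$ with error probability at most $1/3$. The dimension required by our proof of (i) is at least exponential in $n$, in contrast with Theorem 3.

The third theorem evaluates $n^*$ and covers constrained problems. Set

$$I=\int_0^\gamma\frac{2t}{\varphi(t)^2}\,dt,\qquad\Lambda=\ln\frac{\varphi(\gamma)}{\varphi(0)}.$$

**Theorem 5** *Let $\varphi$ be a profile with $\kappa\le1/2$.*

(i) *We have $n^*\ge3I/4$ and*
$$I-4\sqrt I-5\Lambda-1\le n^*\le I+\sqrt I+4\Lambda+1.$$

(ii) *Let $S\ni0$ be closed and convex, and let $J$ be a 1-Lipschitz convex function with $J\ge\varphi(\|\cdot\|)$ on $S$. In every dimension, Algorithm 2 with the plain rule declares infeasibility after at most*
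$$I+\sqrt I+4\Lambda+1\le n^*+6\sqrt{n^*}+9\Lambda+2$$
*iterations.*

The square root term cannot be removed without knowledge of the profile. To show this, we use the profiles

$$\varphi_D(t)=1+\tfrac12(t-D)^+,\qquad D\ge0. \tag{10}$$

**Theorem 6** *Let $\gamma\ge2$ and $N\ge3\gamma^2$. For every sound detector there is $D\in[\gamma/2,\gamma+2]$ such that its delay on $\varphi_D$ is at least*
$$n^*(\varphi_D,\gamma)+\frac{\gamma}{400}-3.$$

For these profiles, $3\gamma^2/16\le n^*\le\gamma^2+1$ and $\Lambda\le\ln(1+\gamma/4)$. Theorems 5 and 6 thus show that, as $\gamma\to+\infty$ with $N\ge3\gamma^2$, the least excess delay that one detector can guarantee on this family has order exactly $\sqrt{n^*}$.

### C. Implementation

An iteration of Algorithm 2 uses one subgradient and one projection onto $S$, as does an iteration of the method of [5]. The set $C_n$ is defined by three linear inequalities. Its point of least norm, if there is one, is a combination of their normals, and it can be found from their $3\times3$ Gram matrix by examining at most eight active sets. The additional work and storage are $O(N)$.

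The plain rule is unaffected by a positive scaling of $J$, so it requires neither $L$ nor $\varphi$. The extrapolated rule requires both, together with a scalar maximization over the interval in Lemma 1(i).

### D. Comparisons with existing level set methods

For the constant profile $\varphi\equiv\delta$, we have $r_n=\delta\sqrt n$ and $n^*=\lfloor\gamma^2/\delta^2\rfloor+1$. Each term on the left of (9) is at least $\delta^2$, and the right side is at most $\gamma^2$. The rule of [5] is thus exactly optimal when only the gap is specified.

Now let $0<2\delta\le\gamma$, $S=B(0,\gamma)$, and $J(x)=\delta+\|x\|/2$, with $g(0)=e/2$ for a unit vector $e$. The iterates of Section II-D are $x_k=(-1)^k2\delta e$ for $k\ge1$. Rule (9) becomes

$$(16n-12)\delta^2>2\delta(2\gamma-2\delta),\quad\text{that is,}\quad n>\frac\gamma{4\delta}+\frac12.$$

For the profile $\varphi(t)=\delta+t/2$ we have $I\le8\Lambda$. By Theorem 5, Algorithm 2 needs at most $13\ln(1+\gamma/(2\delta))+3$ iterations on every function with this profile. The delay of (9) is therefore exponential in the optimal delay.

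Projection from a fixed center onto a few aggregated cuts is also used in the level methods of [2], [3], and we claim no novelty for the plain iteration. Our contributions on the algorithmic side are the extrapolated rule and the comparison of both rules with the optimum.

The lower bounds use the resisting oracle technique of [17]. They tilt the tangents of a radial function into unused directions, an idea related to the construction in [20]. The proof of Theorem 4 hides these directions by random rotation and decreasing offsets, following [6], [15], [21].

## IV. Application to Total Variation Image Recovery

In the denoising problem of [5, Section IV], $J$ is the discrete total variation and $S$ is a ball centered at the noisy image. The curvature of the ball supplies a profile. We state the result in the original units.

**Proposition 7** *Let $S=B(b,R)$ with $R>0$, and let $J$ be convex and $L$-Lipschitz with $J(0)=0<\alpha^*$. Set $\mu=\alpha^*/\big(2R(\|b\|+R)\big)$. Let $\delta>0$, $\alpha=\alpha^*-\delta$, and $\gamma=2R$, and let $y\in S$ satisfy $J(y)\le\alpha^*+\delta$. Then Algorithm 2 with the plain rule declares infeasibility after at most $10L^2/(\mu\delta)+3$ iterations.*

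For the total variation of an image with $N$ pixels, one can take $L=\sqrt{8N}$. The condition $\alpha^*>0$ means that $S$ contains no constant image. The delay is then $O(1/\delta)$, whereas the gap alone gives $O(1/\delta^2)$. The algorithm does not need to know $\mu$ or $\delta$.

## V. Application to Minimax Set Theoretic Image Recovery

The minimax formulation of [5, Section V] minimizes

$$J_{\max}(x)=\max_{1\le i\le m}d(x,S_i)$$

over a hard constraint set, where $S_1,\dots,S_m$ are closed and convex. This function is 1-Lipschitz. A call returns the projection of $x$ onto a most remote set, which determines $J_{\max}(x)$ and a subgradient. When many sets are allowed, this special structure does not shorten the delay.

**Proposition 8** *Let $\varphi$ be a profile, let $\alpha\ge0$, and suppose that $r_n<\gamma$ and $N\ge2n$. Let $K\subset\mathbb R^N$ be compact. Then there is an integer $m$ with the following property. For every deterministic method, there are two families of $m$ halfspaces that admit identical answers to its first $n$ calls and such that*

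- *for the first family, $J_{\max}\le\alpha$ at some point of $B(0,\gamma)$;*
- *for the second family, $J_{\max}-\alpha\ge\varphi(\|\cdot\|)$ on $K$.*

The proof of Theorem 3(i) uses the profile only at the points of the calls. By Lemma 1(i), these lie in a ball that depends only on $\varphi$ and $\gamma$. If $K$ contains this ball, $N\ge2n^*$, and $\gamma$ is not one of the radii $r_n$, then $n^*$ is also the exact worst-case number of remotest set projections over all finite families of halfspaces satisfying the second condition.

## VI. Conclusion

For Lipschitz convex objectives with a global growth profile, the least deterministic delay of infeasibility detection is given by (7) once $N\ge2n^*$. The optimal method stores a fixed number of vectors. Keeping all past cuts does not improve its worst case, and in sufficiently high dimension randomized and parallel local methods gain at most one round. Knowledge of the profile, on the other hand, can be worth a number of calls of order $\sqrt{n^*}$.

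Three questions remain open here. When (3) holds only on $S$, we have determined the worst-case delay only for $\kappa\le1/2$ and up to the error terms of Theorem 5. We do not know whether a method that ignores the profile must lose the logarithmic term. Finally, our lower bounds do not cover small dimensions.

## Appendix A – Proofs

*Proof of Lemma 1:* (i): Since $\varphi$ is nondecreasing, every $t<r$ gives a smaller value in (6) than $t=r$. Hence

$$\Delta(r)=\sup_{s\ge0}\big(\varphi(r+s)^2-s^2\big)\ge\varphi(r)^2,$$

and $\Delta$ is nondecreasing. The expression under the supremum is at most $(\varphi(r)+\kappa s)^2-s^2$, which is less than $\varphi(r)^2$ for $s>2\kappa\varphi(r)/(1-\kappa^2)$. Locally in $r$, we are thus maximizing a continuous function over a fixed compact interval. Attainment and continuity follow.

(ii): We may assume that $b=a+cr>0$. For $t=r+cb/(1-c^2)$ we have $\varphi(t)\ge a+ct=b/(1-c^2)$. Therefore

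$$\Delta(r)\ge\frac{b^2-c^2b^2}{(1-c^2)^2}=\frac{b^2}{1-c^2}.\qquad\blacksquare$$

The deterministic lower bounds rest on a common construction. We may assume that a detector never repeats a call. A *state of length $n$* consists of distinct points $x_1,\dots,x_n$, affine functions $A_1,\dots,A_n$ with unit gradients, and a point $z$. With $M_k=\max\{A_1,\dots,A_k\}$, we require that

(a) $M_n(x_k)=M_k(x_k)$ for all $k\le n$;

(b) $M_n(z)\le0$;

(c) the points $x_k$, the gradients $\nabla A_k$, and $z$ lie in a subspace $V$ of dimension at most $2n$.

The state of length 0 has $z=0$. The $k$th call, made at $x_k$, is answered with $M_k(x_k)$ and the gradient of a function that attains this maximum.

**Lemma 9** *Consider a state of length $n$, with $N\ge2n+2$, and a new point $x$. Let $\ell(t)=a+ct$ with $0\le c<1$, and let $\xi\ge0$. Suppose that*
$$\ell(\|x_k\|)\le M_n(x_k)\ \text{ for all }k\le n,\qquad\ell(\|z\|)\le\xi\sqrt{1-c^2}.$$
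*Then the state can be extended by $x_{n+1}=x$ and a function $A_{n+1}$ with $A_{n+1}(x)=\ell(\|x\|)$ and $A_{n+1}(0)=a$, the point $z$ being replaced by a point $z'$ with $\|z'\|^2=\|z\|^2+\xi^2$.*

*Proof:* Write $x=\|x\|u$ with $\|u\|=1$, and choose a unit vector $w$ orthogonal to $V$ and $u$. Set

$$A_{n+1}=a+\big\langle\,\cdot\mid cu+\sqrt{1-c^2}\,w\big\rangle,\qquad z'=z-\xi w.$$

For $k\le n$ we have $A_{n+1}(x_k)\le\ell(\|x_k\|)\le M_n(x_k)$, which gives (a). Moreover, $A_k(z')=A_k(z)\le0$ for $k\le n$, and $A_{n+1}(z')\le\ell(\|z\|)-\xi\sqrt{1-c^2}\le0$. This gives (b). Adjoining $u$ and $w$ to $V$ gives (c). ∎

We say that a state *dominates* a profile $\varphi$ if $M_n(x_k)\ge\varphi(\|x_k\|)$ for all $k\le n$. Suppose that this holds with $n\ge1$ and $\|z\|\le\gamma$. Then

$$M_n\in\mathcal F_\gamma\quad\text{and}\quad J=\max\{M_n,\varphi(\|\cdot\|)\}\in\mathcal I_\varphi. \tag{A1}$$

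By (a), the $k$th answer describes an affine minorant of both functions that is exact at $x_k$. It is therefore a valid answer for both. A sound detector cannot declare infeasibility on these answers, so its delay on $\varphi$ is at least $n+1$.

From a state that dominates $\varphi$, the *tangent strategy* applies Lemma 9 with $\ell$ a supporting line of $\varphi$ at $\|x\|$ of slope $\varphi'(\|x\|)$, and with $\xi=\sqrt{\Delta(\|z\|)}$. The hypotheses hold by domination and Lemma 1(ii). The new state dominates $\varphi$, and $\|z'\|=T(\|z\|)$.

*Proof of Theorem 3:* (i): Soundness was shown in Section III-A. Let $J\in\mathcal I_\varphi$. Since $S=\mathbb R^N$, we have $x_n=v_n$. By (5), every $z\in C_0$ satisfies $\|z\|\ge\varphi(0)=r_1$.

Now let $n\ge1$, $r=\|p_n\|$, and $z\in C_n$. Then $\|z-x_n\|\ge\varphi(t_n)$ by (5), and $\langle z\mid x_n\rangle\ge t_nr$ by the first inequality of Step 2. Hence

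$$\|z\|^2=\|z-x_n\|^2+2\langle z\mid x_n\rangle-t_n^2\ge r^2+\varphi(t_n)^2-(t_n-r)^2=T(r)^2. \tag{A2}$$

Since $T$ is increasing, induction shows that all points of $C_{n-1}$ have norm at least $r_n$. This set is available after $n$ calls, so the declaration occurs no later than call $n^*$.

(ii): A sound detector needs at least one call, so we may assume that $n=n^*-1\ge1$. Answer the first call by the tangent strategy, and then replace $z$ by $-\varphi(0)\nabla A_1$. Since $A_1(0)\le\varphi(0)$, this is again a state, and now $\|z\|=r_1$.

Answer the next $n-1$ calls by the tangent strategy. The resulting state dominates $\varphi$ and has $\|z\|=r_n\le\gamma$. By (A1), the delay is at least $n+1=n^*$. Finally, $A_k(0)\le\varphi(0)$ for every $k$, so the function $J$ in (A1) satisfies $J(0)=\varphi(0)$. ∎

*Proof of Theorem 4:* (ii): Let $t$ be a maximizer in (6) for $r=0$, and let $u$ be a unit vector. In the first round, make calls at $tu$ and $-tu$. By (5), a point $z$ that satisfies both cuts obeys

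$$\|z\|^2=\tfrac12\big(\|z-tu\|^2+\|z+tu\|^2\big)-t^2\ge\varphi(t)^2-t^2=\bar r_1^2.$$

Take the intersection of the two cuts as $C_0$, and continue Algorithm 2 with $S=\mathbb R^N$ and the extrapolated rule. The claim follows from (A2).

(i): We proceed in five steps.

*1) Parameters.* Set $s=\sqrt{1-\kappa^2}$. For $\theta,\tau\in\,]0,1[$, define $b_0=0$ and

$$\zeta_k=\tau+\theta^{-1}\sqrt{\Delta(b_{k-1}+\tau)},\qquad b_k=\sqrt{b_{k-1}^2+\zeta_k^2}\qquad(1\le k\le n).$$

As $(\theta,\tau)\to(1,0)$, the continuity of $\Delta$ gives $b_n\to\bar r_n<\gamma$. Fix $\theta$ and $\tau$ such that $b_n\le\gamma$, and set

$$\tau_k=\tau(s/4)^k,\qquad\lambda=\sqrt{1-(1-\theta^2)s^2/2},\qquad H=\frac{\gamma+\varphi(0)+2}{1-\lambda}.$$

Note that $\kappa\le\lambda<1$. Finally, fix $\sigma>0$ such that

$$4\sigma\le(1-\theta^2)s^2,\qquad\sigma H\le\tau_n,\qquad\sigma(1+n\gamma)\le\tau. \tag{A3}$$

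None of these numbers depends on $N$.

*2) The two functions.* For $t\ge0$ and $\beta\in\mathbb R$, let

$$\Psi(t,\beta)=\sup\big(a+ct+\beta\sqrt{1-c^2}\big),$$

where the supremum is over all $(a,c)\in\mathbb R\times[0,\kappa]$ such that the line $a+c\,\cdot$ minorizes $\varphi$. The function $\Psi$ is nondecreasing in each variable. Supporting lines of $\varphi$ and Lemma 1(ii) give, respectively,

$$\varphi(t)+s\beta\le\Psi(t,\beta)\le\varphi(t)+\beta\quad(\beta\ge0),\qquad\Psi\big(t,-\sqrt{\Delta(t)}\big)\le0. \tag{A4}$$

Let $(w_1,\dots,w_n)$ be a uniformly distributed orthonormal family in $\mathbb R^N$. For $1\le k\le n$, define

$$E_k=\{e\in B(0,1)\mid|\langle e\mid w_j\rangle|\le\sigma\text{ for }k\le j\le n\},$$

$$\nu_k(x)=\max_{e\in E_k}\big(\langle x\mid e\rangle+\sigma(1-\|e\|^2)\big),\qquad h_k(x)=\Psi\big(\nu_k(x),\,\theta(\langle x\mid w_k\rangle+\tau_k)\big).$$

Here $\nu_k\ge\sigma>0$, because $0\in E_k$. Set $h_0=\|\cdot\|-\gamma$ and

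$$\widetilde J=\max\{h_0,h_1,\dots,h_n\},\qquad J=\max\{\widetilde J,\varphi(\|\cdot\|)\}.$$

For $k\ge1$, the function $h_k$ is a supremum of affine functions with gradients $ce+\theta\sqrt{1-c^2}\,w_k$, where $e\in E_k$ and $0\le c\le\kappa$. By (A3), their squared norms are at most $c^2+\theta^2(1-c^2)+2\sigma\le\lambda^2$. Thus $h_k$ is convex and $\lambda$-Lipschitz. It follows that $J$ and $\widetilde J$ are convex and 1-Lipschitz, and that $J\in\mathcal I_\varphi$. Since $h_k(0)\le\varphi(0)+2$, we also have

$$\|x\|>H\quad\Rightarrow\quad h_0(x)>\max\{h_1(x),\dots,h_n(x),\varphi(\|x\|)\}. \tag{A5}$$

*3) Feasibility of $\widetilde J$.* Let $z=-\sum_{k=1}^n\zeta_kw_k$. Then $\|z\|=b_n\le\gamma$, so $h_0(z)\le0$ and $\zeta_k\le\gamma$ for all $k$. By (A3),

$$\nu_k(z)\le b_{k-1}+\sigma n\gamma+\sigma\le b_{k-1}+\tau,\qquad\theta(\langle z\mid w_k\rangle+\tau_k)\le-\sqrt{\Delta(b_{k-1}+\tau)}.$$

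Hence $h_k(z)\le0$ by (A4), and $\widetilde J\in\mathcal F_\gamma$.

*4) Local agreement.* Fix $m\in\{1,\dots,n\}$, and let $Q_m$ be the orthogonal projector onto $\{w_1,\dots,w_{m-1}\}^\perp$. Call a point $x$ *$m$-generic* if

$$|\langle x\mid w_j\rangle|\le\tfrac\sigma2\|Q_mx\|\qquad(m\le j\le n).$$

Define $E_{k,m}$ like $E_k$, but keep only the constraints with $k\le j<m$. Let $\nu_{k,m}$ and $h_{k,m}$ be the corresponding functions. Then

$$G_m=\max\{h_0,h_{1,m},\dots,h_{m,m}\}$$

depends only on $w_1,\dots,w_m$. We claim that

$$J=\widetilde J=G_m\ \text{ in a neighborhood of every $m$-generic point }x. \tag{A6}$$

The maximizer $e(x)$ in the definition of $\nu_{k,m}(x)$ is the projection of $x/(2\sigma)$ onto $E_{k,m}$. It is therefore unique and depends continuously on $x$. The reflection in the subspace spanned by $w_1,\dots,w_{m-1},x$ preserves both $E_{k,m}$ and $x$, so $e(x)$ lies in this subspace. Thus $Q_me(x)$ is a multiple of $Q_mx$ of norm at most 1, and genericity gives

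$$|\langle e(x)\mid w_j\rangle|\le\sigma/2\qquad(m\le j\le n).$$

By continuity, $e(x')\in E_k$ for all $x'$ near $x$. Since $E_k\subset E_{k,m}$, we obtain $\nu_k=\nu_{k,m}$ and $h_k=h_{k,m}$ near $x$, for every $k$.

To prove (A6), it now suffices to show that $\varphi(\|x\|)$ and all $h_k(x)$ with $k>m$ are strictly less than $\max\{h_0(x),h_m(x)\}$. For $\|x\|>H$, this is (A5).

Suppose that $\|x\|\le H$. For $k\ge m$ we have $E_{k,m}=B(0,1)$, so the numbers $\nu_k(x)$ have a common value $\nu\ge\|x\|$. For these $k$, (A3) also gives $|\langle x\mid w_k\rangle|\le\tau_k/2$. Hence, by (A4),

$$h_m(x)\ge\varphi(\nu)+\tfrac12s\theta\tau_m=\varphi(\nu)+2\theta\tau_{m+1},\qquad h_k(x)\le\varphi(\nu)+\tfrac32\theta\tau_{m+1}\quad(k>m).$$

Since $\varphi(\|x\|)\le\varphi(\nu)$, this proves (A6).

*5) Simulation.* Condition on the internal randomness of the procedure. Consider the auxiliary run in which round $m$ is answered with the germs of $G_m$. The points chosen in round $m$ of this run depend only on $w_1,\dots,w_{m-1}$.

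Given these vectors, each $w_j$ with $j\ge m$ is uniform on the unit sphere of the range of $Q_m$. For a point $x$ of round $m$, the conditional mean of $\langle x\mid w_j\rangle^2$ is thus $\|Q_mx\|^2/(N-m+1)$. By Markov's inequality and a union bound, all points of round $m$ are $m$-generic, for every $m\le n$, except on an event of probability at most

$$\frac{4qn^2}{\sigma^2(N-n)}.$$

This is at most $\varepsilon$ for $N$ large. Outside that event, (A6) and induction on $m$ show that the runs on $J$ and on $\widetilde J$ both coincide with the auxiliary run. ∎

*Proof of Theorem 5:* Set

$$E(r)=\int_0^r\frac{2t\,\varphi'(t)^2}{\varphi(t)^2}\,dt.$$

We first bound $E(\gamma)$. Since $\varphi$ is nondecreasing, $t^2/\varphi(t)^2\le I$ for $t\le\gamma$. Stieltjes integration by parts gives

$$0\le\frac{\gamma\varphi'(\gamma)}{\varphi(\gamma)}=\Lambda-\frac{E(\gamma)}2+\int_{]0,\gamma]}\frac t{\varphi(t)}\,d\varphi'(t).$$

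The measure $d\varphi'$ has mass at most $1/2$. Therefore

$$E(\gamma)\le2\Lambda+\sqrt I. \tag{A7}$$

*Upper bounds.* Consider an iteration with the plain rule, so that $v_n=p_n$. Set $r=\|p_n\|$, $c=\varphi'(r)$, and $d=\|p_n-x_n\|$. For $z\in C_n$, the first two inequalities of Step 2 yield

$$\|z\|^2\ge r^2+\|z-p_n\|^2\ge r^2+d^2+\|z-x_n\|^2.$$

Since $x_n\in S$, (5) gives $\|z-x_n\|\ge\varphi(\|x_n\|)\ge\varphi(r)-cd$. By the Cauchy–Schwarz inequality, $\varphi(r)^2\le(1+c^2)(d^2+\|z-x_n\|^2)$. Hence

$$\|z\|\ge r',\qquad\text{where }\ r'=\sqrt{r^2+\varphi(r)^2/(1+c^2)}. \tag{A8}$$

Introduce the increasing function

$$W(r)=\int_0^r\frac{2t\,(1+\varphi'(t)^2)}{\varphi(t)^2}\,dt+2\ln\frac{\varphi(r)}{\varphi(0)}.$$

On $[r,r']$ we have $\varphi'\ge c$ and $\varphi\le\varphi(r')$. With $\omega=\varphi(r)^2/\varphi(r')^2$, it follows that

$$W(r')-W(r)\ge\omega-\ln\omega\ge1.$$

If no declaration has occurred after $n$ iterations, then $\|p_n\|\le\gamma$. Using (A7), we get

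$$n\le W(\|p_n\|)\le W(\gamma)=I+E(\gamma)+2\Lambda\le I+\sqrt I+4\Lambda.$$

This proves the first bound in (ii). With $r_0=0$, the sequence $(r_k)$ satisfies $r_{k+1}^2\ge r_k^2+\varphi(r_k)^2$, so it grows at least as fast as in (A8). The same argument gives the upper bound in (i).

*Lower bounds.* Let $\chi(r)=\varphi'(r+\varphi(r))$, which is nondecreasing in $r$. For $s\ge\varphi(r)$, the right derivative of $s\mapsto\varphi(r+s)^2-s^2$ is at most $\varphi(r)+s/2-2s<0$. Consequently,

$$\Delta(r)\le\max_{0\le s\le\varphi(r)}\big((\varphi(r)+\chi(r)s)^2-s^2\big)\le\frac{\varphi(r)^2}{1-\chi(r)^2}.$$

We have $r_{k+1}^2-r_k^2\le\Delta(r_k)$ for all $k\ge0$, and $(1-\chi^2)/\varphi^2$ is positive and nonincreasing. The integral of $2t(1-\chi(t)^2)/\varphi(t)^2$ over $[r_k,r_{k+1}]$ is therefore at most 1. Summing over $k<n^*$ gives

$$n^*\ge I-\int_0^\gamma\frac{2t\,\chi(t)^2}{\varphi(t)^2}\,dt. \tag{A9}$$

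Since $\chi\le1/2$, we obtain $n^*\ge3I/4$.

For the finer estimate, substitute $u=t+\varphi(t)$. Then $t\le u$, $dt\le du$, and $\varphi(u)\le3\varphi(t)/2$. The integral in (A9) is thus at most $\frac94E(\gamma+\varphi(\gamma))$. By (A7),

$$E(\gamma+\varphi(\gamma))\le E(\gamma)+\frac14\Big(\frac{2\gamma}{\varphi(\gamma)}+1\Big)\le2\Lambda+\frac32\sqrt I+\frac14.$$

Hence $n^*\ge I-4\sqrt I-5\Lambda-1$. Combining this with $I\le4n^*/3$ gives the second bound in (ii). ∎

*Proof of Theorem 6:* We answer the calls through Lemma 9 for as long as $r=\|z\|$ does not exceed $\gamma$. Each call will increase $r^2$ by at least $63/64$, so $N\ge3\gamma^2$ provides enough dimensions.

During a first phase, we maintain a nondecreasing number $F\le r+2$ such that the state dominates $\varphi_F$. Initially $F=1/8$. Increasing $F$ lowers $\varphi_F$ and therefore preserves domination.

Before each call, we check whether $F\le r+1/8$. If so, we set $F=r+1/8$, and if moreover $r\ge\gamma/2$, the first phase ends. While the phase lasts, a call at a point of norm $t$ is answered as follows.

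| Case | Line $\ell(u)$ | $\xi^2$ | New value of $F$ |
|---|---|---|---|
| $t\le F$ | $1$ | $1$ | $F$ |
| $F<t\le r+2$ | $1+(u-t)/8$ | $63/64$ | $r+2$ |
| $t>r+2$ | $1+(u-r-2)/2$ | $63/64$ | $r+2$ |

In each case $\ell\le\varphi_F$ for the old value of $F$, which gives the first hypothesis of Lemma 9. The second hypothesis is immediate in the first case. In the second case, $t-r>1/8$, so $\ell(r)\le63/64=\xi\sqrt{1-1/64}$. In the third case, $\ell(r)=0$. Finally, $\ell(t)=\varphi_F(t)$ for the new value of $F$, so domination is maintained.

We refer to the calls in the last two cases as *probes*. After $n$ calls of the first phase, of which $b$ are probes,

$$r^2=n-b/64. \tag{A10}$$

*Case 1: the first phase lasts until $r>\gamma$.* Every state with $r\in[\gamma/2,\gamma]$ is then reached with $F>r+1/8$. Since $r$ increases, this value of $F$ was assigned by a probe, made at a radius in $]r-2,r[$.

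Each call increases $r$ by at most 1. For every integer $i$ with $0\le i<\lfloor\gamma/6\rfloor$, some state therefore has its radius in $[\gamma/2+3i+2,\,\gamma/2+3i+3]$. An earlier probe was then made at a radius in $]\gamma/2+3i,\,\gamma/2+3i+3[$. These open intervals are disjoint.

Consider the last state with $r\le\gamma$. It satisfies $b\ge\gamma/6-1$ and $r^2>\gamma^2-1$. Take $D=F$, which lies in $[\gamma/2,\gamma+2]$. By (A1) and (A10), the delay on $\varphi_D$ is at least $n+1>\gamma^2+b/64$. Since $\varphi_D\ge1$, we have $n^*(\varphi_D,\gamma)\le\gamma^2+1$. The excess delay is thus at least $\gamma/384-2$.

*Case 2: the first phase ends after $n_0$ calls, at a radius $r\in[\gamma/2,\gamma]$.* Set $D=r+1/8$, and let $\Delta$, $T$, and $(r_k)$ refer to $\varphi_D$. The state dominates $\varphi_D$, so we may continue with the tangent strategy. Let $k^*$ be the least $k$ for which the $k$th iterate $T^k(r)$ exceeds $\gamma$. By (A1), the delay on $\varphi_D$ is at least $n_0+k^*$.

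Let $m$ be the least index with $r_m\ge r$. Since $T$ is increasing, $n^*(\varphi_D,\gamma)\le m+k^*$. To bound $m$, note that $r_1=1$ and $\Delta\ge1$. Moreover, Lemma 1(ii), applied to the line $1+(t-D)/2$, gives

$$\Delta(u)\ge\frac43\Big(\frac78\Big)^2=\frac{49}{48}\qquad\text{for }u\ge D-\frac14=r-\frac18.$$

Counting separately the steps before and after the radius $r-1/8$ is reached, we find

$$m\le\Big(r-\frac18\Big)^2+1+\frac{48}{49}\Big(r^2-\Big(r-\frac18\Big)^2\Big)+1\le r^2+3-\frac r{196}.$$

By (A10), $r^2\le n_0$. The excess delay is therefore at least $n_0-m\ge\gamma/392-3$. ∎

*Proof of Proposition 7:* Let $x^*$ solve (1). There is $g\in\partial J(x^*)$ such that $-g$ is normal to $S$ at $x^*$. Since $J(0)=0$, we have $\langle x^*\mid g\rangle\ge\alpha^*>0$. Hence $g\ne0$, $\|x^*-b\|=R$, and $g=\|g\|(b-x^*)/R$. In addition,

$$L\ge\|g\|\ge\alpha^*/\|x^*\|\ge2R\mu.$$

For $x\in S$, the inequality $\|x-b\|\le R$ reads $\|x-x^*\|^2\le2\langle x-x^*\mid b-x^*\rangle$. Therefore

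$$J(x)-\alpha^*\ge\langle x-x^*\mid g\rangle\ge\mu\|x-x^*\|^2.$$

Applying this at $x$ and at $y$, we obtain

$$\frac\mu2\|x-y\|^2\le\mu\|x-x^*\|^2+\mu\|y-x^*\|^2\le J(x)-\alpha^*+\delta=J(x)-\alpha.$$

Thus (3) holds on $S$ with $L\varphi(t)=\max\{\delta,\mu t^2/4\}$ for $t\le2R$. The slope of $\varphi$ on this interval is at most $\mu R/L\le1/2$, and we extend $\varphi$ beyond it with slope $1/2$.

Set $U=L^2/(\mu\delta)$. Splitting the integral at $t^2=4\delta/\mu$ gives $I\le8U$. Also, $\Lambda\le\mu R^2/\delta\le U/4$. By Theorem 5(ii), the number of iterations is at most $9U+\sqrt{8U}+1\le10U+3$. ∎

*Proof of Proposition 8:* The compactness argument in the proof of Lemma 1(i) shows that the $n$th radius of the profile $\varphi+\tau$ depends continuously on $\tau\ge0$. Fix $\tau>0$ such that this radius is at most $\gamma$. Fix also a finite $(\tau/2)$-net $Y$ of $K$, and set $m=n+\operatorname{card}Y$.

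Answer $n$ calls as in the proof of Theorem 3(ii), with the profile $\varphi+\tau$. The functions $A_k$ have unit gradients, so the halfspaces $S_k=\{x\mid A_k(x)\le-\alpha\}$ satisfy

$$d(x,S_k)=(A_k(x)+\alpha)^+.$$

Each answer thus specifies the projection onto a most remote set among $S_1,\dots,S_n$. The first family consists of these halfspaces, with repetitions to bring their number to $m$. For this family, $J_{\max}(z)\le\alpha$ and $\|z\|\le\gamma$.

To build the second family, let $X$ be the span of the $n$ points called. It is a proper subspace of $\mathbb R^N$. For $v\in Y$, write $v=v'+\beta w$, where $v'\in X$, $\beta\ge0$, and $w$ is a unit vector in $X^\perp$. Let $a+ct$ be the supporting line of $\varphi+\tau$ at $\|v\|$ with $c=\varphi'(\|v\|)$. Set $e=cv'/\|v\|$, with $e=0$ if $v=0$, and define

$$B_v=a+\big\langle\,\cdot\mid e+\sqrt{1-\|e\|^2}\,w\big\rangle.$$

This affine function has a unit gradient, and $B_v\le\varphi(\|\cdot\|)+\tau$ on $X$. Adding the halfspaces $\{x\mid B_v(x)\le-\alpha\}$, $v\in Y$, to $S_1,\dots,S_n$ therefore leaves all the answers valid.

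For $v\ne0$ we have $\sqrt{1-\|e\|^2}\ge c\beta/\|v\|$. Hence

$$B_v(v)\ge a+c\|v\|=\varphi(\|v\|)+\tau,$$

and this also holds for $v=0$. Since $B_v-\varphi(\|\cdot\|)$ is 2-Lipschitz, it is nonnegative on $B(v,\tau/2)$. These balls cover $K$, so the enlarged family satisfies $J_{\max}-\alpha\ge\varphi(\|\cdot\|)$ on $K$. ∎
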